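# Consistent Answers to Ground Queries under Extensions of Universal Constraints: a Dichotomy and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which sets of universal constraints keep consistent query answering tractable when routine constraints are added to them. We consider data complexity and ground quantifier-free queries. An *extension* of a set $F$ adds denial constraints, full tuple-generating dependencies (TGDs) that load data from new relations, and full TGDs with a variable-free right-hand side.

We call $F$ *tame* if it is *bounded*, i.e. its minimal unsatisfiable sets of literals have bounded size, and its consistent instances form no long *ladders*. If $F$ is tame, consistent answers are first-order rewritable under every extension of $F$. Otherwise, an atomic query is not in PTIME under one explicit extension, unless NP = coNP. This holds for both symmetric-difference and subset repairs. If NP ≠ coNP, the tame sets are therefore the largest tractable class closed under extension. This class contains properly disjunctive constraints.

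Next, we let $F$ be imposed separately for every value of an additional attribute. For symmetric-difference repairs we then obtain an unconditional trichotomy. In the worst case over extensions and queries, the problem is first-order rewritable, coNP-complete, or $\Pi_2^p$-complete, according as $F$ is Horn and bounded, Horn and unbounded, or not Horn.

## 1 Introduction

A database assembled from independent sources often violates its integrity constraints. Arenas, Bertossi, and Chomicki [3] proposed to query such a database through its *repairs*, the consistent instances closest to it. An answer is *consistent* if every repair gives it. Since there may be exponentially many repairs, it is important to know which constraints allow consistent answers to be computed efficiently.

For *universal constraints* and ground quantifier-free queries, the data complexity of consistent query answering is known to be:

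- in PTIME for denial constraints [7];
- in PTIME when acyclic full TGDs and one join dependency per relation are also allowed [18];
- coNP-complete for arbitrary full TGDs and denial constraints [18];
- $\Pi_2^p$-complete for arbitrary universal constraints [18].

In addition, constraints whose minimal conflicts have bounded size behave like denial constraints [5].

Each of the two lower bounds exhibits one hard set of constraints, so these results do not say where tractability ends. Staworko and Chomicki [18] suggested that their tractable class is maximal. The following example shows why the question is delicate.

**Example 1.** Consider three rules for a hospital database:

$$
\begin{aligned}
F_1:&\quad Doc(x)\land Doc(y)\land x\neq y\rightarrow Cert(x)\lor Cert(y),\\
F_2:&\quad Doc(x)\rightarrow Day(x)\lor Night(x),\\
F_3:&\quad Cert(x)\land ReportsTo(x,y)\rightarrow Cert(y).
\end{aligned}
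$$

They say that at most one doctor is uncertified, that every doctor has a shift, and that certified staff report only to certified staff. None belongs to the tractable class of [18]. We will see that $F_1$ remains tractable whatever keys, exclusions, and source mappings are added to it. The rule $F_2$ is tractable on its own but has an intractable extension. The rule $F_3$ also has one, for a different reason.

We ask of an arbitrary set $F$ whether it remains tractable in such contexts. An *extension* of $F$ adds denial constraints, *mappings* (full TGDs from new relations to old ones), and *flags* (full TGDs whose right-hand side is a fixed fact). These additions alone never cause intractability: every extension of the empty set is tractable.

The answer involves two properties. The set $F$ is *bounded* if its minimal unsatisfiable sets of literals have bounded size. It is *ladder-free* if, roughly, there is no long sequence of consistent instances along which disjunctions are switched one after another. We call $F$ *tame* if it has both properties. For ground quantifier-free queries we prove the following.

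- **A dichotomy for all sets of universal constraints** (Theorem 3), for symmetric-difference and for subset repairs.
  - If $F$ is tame, consistent answers are first-order rewritable under every extension of $F$.
  - Otherwise, under one explicit extension of $F$, consistent answering of an atomic query is not in PTIME unless NP = coNP.
- **A trichotomy for indexed constraints** (Theorem 4), for symmetric-difference repairs. Let $F^\sharp$ impose $F$ separately for each value of a new attribute, such as a ward or a date. In the worst case over the extensions of $F^\sharp$, consistent query answering is:
  - first-order rewritable if $F$ is Horn and bounded;
  - coNP-complete if $F$ is Horn and unbounded;
  - $\Pi_2^p$-complete if $F$ is not Horn.

  These lower bounds use ordinary many-one reductions and no flags.

All these lower bounds concern an extension. We do not classify the complexity of a set $F$ taken in isolation.

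The results also address three points in [18]. They identify the maximal tractable class closed under extension, assuming NP ≠ coNP. They show that a ground atomic query can be coNP-complete under full TGDs alone, which was left open there. They confirm that the tractability result of [18] carries over to subset repairs when there is at most one join dependency per relation. We also show that, for symmetric-difference repairs, two join dependencies on one relation can cause intractability.

Section 2 gives the definitions, and Section 3 introduces boundedness and ladders. Section 4 proves the dichotomy and Section 5 the trichotomy. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

We work in the setting of [18]. A *schema* is a finite set of relation names of positive arity. Each attribute ranges over the rationals or over an infinite set of uninterpreted constants. The *built-in* predicates are $=$ and $\neq$ on both domains and $<$ on the rationals.

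A *fact* is a ground relational atom, a *literal* is a fact or a negated fact, and an *instance* is a finite set of facts. All sets of literals are finite. For a set $N$ of facts, $\neg N=\{\neg p\mid p\in N\}$.

### 2.1 Integrity constraints

A *universal constraint* has the form

$$R_1(\bar x_1)\land\dots\land R_n(\bar x_n)\land\varphi\rightarrow P_1(\bar y_1)\lor\dots\lor P_m(\bar y_m).$$

Here $n\ge1$, $\varphi$ is a Boolean combination of built-in atoms, constants are allowed, and every variable occurs in some $\bar x_i$. The constraint is a *denial constraint* if $m=0$ and a *full TGD* if $m=1$. Functional dependencies (FDs) are denial constraints, and join dependencies (JDs) are full TGDs.

Substituting constants that satisfy $\varphi$ gives a *ground rule*. We treat its left-hand side (lhs) and right-hand side (rhs) as sets of facts.

Sets of constraints are finite. The *width* $w$ of a set $F$ is the maximum of $2$ and the numbers $n+m$ of its constraints. An instance is *consistent* if it satisfies $F$; the empty instance always is. A set of literals is *satisfiable* w.r.t. $F$ if it holds in some consistent instance.

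For a set $L$ of literals, $\Omega_F(L)$ is the set of all facts over the schema of $F$ whose constants occur in $L$ or $F$.

**Proposition 1.** *Let $A$ be a set of constants containing those of $F$. If $J$ is consistent, then so is the set of facts of $J$ that use only constants from $A$. In particular, a satisfiable set $L$ holds in a consistent subset of $\Omega_F(L)$.*

**Proof.** If the lhs of a ground rule uses only constants from $A$, then so does its rhs. ∎

We also use *invariance*. Suppose two tuples of constants satisfy the same built-in comparisons among their entries and with the constants of $F$. Then some bijection of the domains that preserves the order and fixes the constants of $F$ maps one tuple to the other. Such a bijection preserves consistency and satisfiability.

### 2.2 Repairs and consistent query answers

Write $J\le_I J'$ if $I\mathbin\triangle J\subseteq I\mathbin\triangle J'$, where $\triangle$ is symmetric difference. A *repair* of $I$ is a $\le_I$-minimal consistent instance. A *subset repair* is a maximal consistent subset of $I$. Let $Agr(I,J)$ be the set of literals over $\Omega_F(I)$ that hold in both $I$ and $J$.

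**Proposition 2.**

1. *For every consistent $J_0$ there is a repair $J\le_I J_0$. It satisfies every literal that holds in both $I$ and $J_0$.*
2. *The subset repairs of $I$ are exactly the repairs contained in $I$.*
3. *$J$ is a repair of $I$ if and only if $J$ is a consistent subset of $\Omega_F(I)$ and $Agr(I,J)\cup\{\ell\}$ is unsatisfiable for every literal $\ell$ true in $I$ and false in $J$.*

**Proof.** (1) holds because $I\mathbin\triangle J_0$ is finite. For (2), if $J\subseteq I$, then $J'\le_I J$ means $J\subseteq J'\subseteq I$. For (3), Proposition 1 shows that repairs lie in $\Omega_F(I)$ and that satisfiability can be tested inside $\Omega_F(I)$. For $J,J'\subseteq\Omega_F(I)$, we have $J'<_IJ$ exactly when $J'$ satisfies $Agr(I,J)\cup\{\ell\}$ for one such $\ell$. ∎

A *ground query* is a Boolean combination of facts, and an *atomic query* is a single fact. For fixed $F$ and $Q$, *consistent query answering* is the problem

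$$\mathcal D_{F,Q}=\{I\mid \text{every repair of $I$ w.r.t. $F$ satisfies } Q\}.$$

The problem $\mathcal D^\subseteq_{F,Q}$ is defined likewise with subset repairs. *Repair checking* asks whether a given $J$ is a repair of a given $I$.

A problem is *first-order rewritable* if it is defined by a first-order sentence over the schema and the built-in predicates. Quantifiers range over the constants of $I$, $F$, and $Q$.

In reductions we use propositional variables $x_1,x_2,\dots$ and view a clause as a set of *labels* $(u,v)$, each standing for $x_u=v$ with $v\in\{0,1\}$. A set of labels is *compatible* if it does not contain both $(u,v)$ and $(u,v')$ with $v\neq v'$. A 3CNF is satisfiable exactly when one can choose a label from each clause so that the chosen labels are compatible.

### 2.3 Extensions

**Definition 1 (Extension).** Let $F$ be a set of constraints over a schema $\mathcal S$, and let $\mathcal S'$ be a set of new relation names. A *simple extension* of $F$ is a set $F\cup E$ over $\mathcal S\cup\mathcal S'$ in which every constraint of $E$ is one of the following:

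1. a denial constraint;
2. a *mapping*, i.e. a full TGD whose lhs uses only names from $\mathcal S'$ and whose rhs uses a name from $\mathcal S$;
3. a *flag*, i.e. a full TGD whose rhs has no variables.

A simple extension is *plain* if it adds only denial constraints and mappings. An *extension* is the result of finitely many simple extensions.

Mappings are the global-as-view rules of data integration. A flag records that a pattern occurs, where a denial constraint would forbid it.

## 3 Basic constructions and facts

### 3.1 Obstructions

The extended conflict hypergraph of [18] records direct violations of the constraints. Following Bienvenu and Bourgaux [5], we also take implied violations into account.

**Definition 2 (Obstruction).** An *obstruction* of $F$ is an inclusion-minimal unsatisfiable set of literals. The set $F$ is *$k$-bounded*, for $k\geq 1$, if all its obstructions have at most $k$ literals. It is *bounded* if it is $k$-bounded for some $k$.

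**Example 2.** The sets $F_1$ and $F_2$ are $3$-bounded. Indeed, suppose $L$ contains no complementary pair and does not directly violate a ground rule. Take the $Doc$-facts of $L$, and add every fact of $\Omega_F(L)$ over another relation that is not negated in $L$. This instance is consistent and satisfies $L$.

The set $F_3$ is unbounded. It has the obstructions

$$\{Cert(0),\ ReportsTo(0,1),\dots,ReportsTo(n-1,n),\ \neg Cert(n)\}.$$

Our reductions need obstructions of a prescribed approximate size. Let $\alpha$ be the maximal arity. The *pool* $A_n$ consists of:

- the constants of $F$;
- $2n\alpha$ further uninterpreted constants;
- $2n\alpha$ rationals from each open interval into which the rationals of $F$ cut the line.

A pool can be constructed in time polynomial in $n$.

**Lemma 1.** *Let $n\ge w$. If $F$ is not $n$-bounded, then it has an obstruction $C$ with $n<|C|\le 2n$ and with all constants in $A_n$.*

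**Proof.** By invariance it suffices to find an obstruction of the right size. Suppose there is none, and take an obstruction $C$ with $|C|>n$. Call a set of literals *good* if all its subsets of size at most $n$ are satisfiable. Then $C$ is good.

Let $L$ be good and let $p$ be a fact. We claim that $L\cup\{p\}$ or $L\cup\{\neg p\}$ is good. Otherwise there are $L_1,L_2\subseteq L$ of size less than $n$ such that $L_1\cup\{p\}$ and $L_2\cup\{\neg p\}$ are unsatisfiable. Then $L_1\cup L_2$ is unsatisfiable and contains an obstruction of size at most $2n$. By assumption its size is at most $n$, so $L$ is not good, a contradiction.

Hence $C$ extends to a good set $L$ of literals over $\Omega_F(C)$ that contains $p$ or $\neg p$ for each $p\in\Omega_F(C)$. Since $n\ge w\ge2$, the set $L$ has no complementary pair, and its facts violate no ground rule. They form a consistent instance satisfying $C$, a contradiction. ∎

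In particular, $n$-boundedness is decidable for $n\ge w$. If $F$ is bounded, a bound can be found by trying $n=w,w+1,\dots$

### 3.2 Ladders

**Definition 3 (Ladder).** A *ladder of length $n\ge1$* is a sequence $M_0,\dots,M_n$ of consistent instances such that for no $i\in\{1,\dots,n\}$ is there a consistent $J$ with

$$M_0\cap\dots\cap M_n\ \subseteq\ J\ \subseteq\ (M_0\cup\dots\cup M_{i-1})\cap(M_i\cup\dots\cup M_n).$$

The set $F$ is *ladder-free* if, for some $\lambda$, it has no ladder of length $\lambda$. It is *tame* if it is bounded and ladder-free.

Thus, at every cut of a ladder, the common facts cannot be completed consistently using only facts that occur on both sides.

**Example 3.** The set $F_2$ has ladders of every length. Take

$$M_j=\{Doc(i)\mid 1\le i\le n\}\cup\{Day(i)\mid 1\le i\le j\}\cup\{Night(i)\mid j<i\le n\}.$$

At cut $i$, the fact $Day(i)$ occurs only on the right and $Night(i)$ only on the left.

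The set $F_1$ has no ladder $M_0,\dots,M_3$, so it is tame. To see this, let $S$ be the set of doctors common to the four instances. Each $M_j$ leaves at most one member of $S$ uncertified. In a ladder, every cut needs two members of $S$ whose $Cert$-facts fail to occur on both sides. The middle cut therefore gives some $a\in S$ with $Cert(a)\notin M_0\cup M_1$. All other members of $S$ are then certified in both $M_0$ and $M_1$, so the first cut fails.

We call $F$ *Horn* if the intersection of any two consistent instances is consistent. A Horn set has no ladder of length $1$, so it is tame exactly when it is bounded. The tame set $F_1$ is not Horn.

If $F$ is Horn, Proposition 1 shows that every satisfiable set $B$ of facts has a least consistent superset. We denote it by $cl(B)$; it is contained in $\Omega_F(B)$.

The next three propositions are proved in Appendix A. The first is a version of a classical fact [14].

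**Proposition 3.** *$F$ is Horn if and only if it is equivalent to a set of full TGDs and denial constraints.*

**Proposition 4.** *Every set consisting of acyclic full TGDs, denial constraints, and at most one JD per relation is tame.*

Section 5.2 of [18] (we refer to the arXiv version) states tractability for any number of JDs. It relies on the claim that several JDs on one relation are equivalent to a single JD. That claim fails, and unless P = NP the restriction to one JD cannot be dropped.

**Proposition 5.** *There are a set $F$ of two JDs and one FD, and a fact $f$, such that $\mathcal D_{F,\neg f}$ is coNP-complete.*

## 4 Consistent query answering for tame constraints

We first show that boundedness gives first-order rewritings. Boundedness alone is not preserved by extensions, and the main work is to prove that ladders are the only reason. We then show that every unbounded set has an intractable extension.

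### 4.1 Warm-up: bounded constraints

The following theorem recasts the supports and blocks of [7, 18] in terms of obstructions. That bounded conflicts lead to tractability was observed in [5].

**Theorem 1.** *If $F$ is bounded and $Q$ is a ground query, then $\mathcal D_{F,Q}$ and $\mathcal D^\subseteq_{F,Q}$ are first-order rewritable. The rewritings can be computed from $F$ and $Q$.*

**Proof.** Let $F$ be $k$-bounded. After putting $\neg Q$ in disjunctive normal form, it suffices to express that some repair satisfies a fixed set $W$ of literals.

We claim that such a repair exists if and only if there is a set $L$ of at most $k|W|$ literals, over the constants of $I$, $F$, and $W$, such that:

- (i) $L$ holds in $I$;
- (ii) $L$ is satisfiable, and every consistent instance satisfying $L$ satisfies $W$.

The *if* part follows from Proposition 2(1). For the *only if* part, let the repair $J$ satisfy $W$, and consider each $\ell\in W$. If $\ell$ holds in $I$, put it in $L$. Otherwise its complement $\bar\ell$ is true in $I$ and false in $J$. By Proposition 2(3), the set $Agr(I,J)\cup\{\bar\ell\}$ contains an obstruction. This obstruction contains $\bar\ell$, because $J$ satisfies $Agr(I,J)$. Put its other literals in $L$. The resulting set holds in $I$ and in $J$, and it entails $W$.

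By invariance, (ii) depends only on the relation names and signs in $L$ and on the comparisons among the constants of $L$, $F$, and $W$. There are finitely many such patterns, and each can be tested by Proposition 1. This gives an existential sentence.

For subset repairs, call a set $B$ of facts *extendable* if it lies in a consistent subset of $I$. By Proposition 1, this depends only on $B$ and $I\cap\Omega_F(B)$. For $B$ of fixed size it is thus a quantifier-free condition on the constants of $B$.

We claim that some subset repair satisfies $W$ if and only if there is an extendable $B$ with $|B|\le k|W|$ that contains the facts of $W$ and is such that $B\cup\{p\}$ is not extendable whenever $\neg p\in W$.

For the *if* part, take a subset repair containing $B$. For the *only if* part, let the subset repair $J$ satisfy $W$, and start with $B$ equal to the set of facts of $W$. If $\neg p\in W$ and $p\notin I$, there is nothing to do. If $\neg p\in W$ and $p\in I$, then $J\cup\{p\}\cup\neg(\Omega_F(I)\setminus I)$ is unsatisfiable. Choose an obstruction inside it and add to $B$ the facts of $J$ that it contains. The resulting $B\subseteq J$ is as required. ∎

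### 4.2 A Helly property

Let $B$ be a finite set of facts and $\mathcal N$ a finite family of sets of facts. A *solution* of $(B,\mathcal N)$ is a consistent instance that includes $B$ and includes no member of $\mathcal N$. We show that if $F$ is tame and the members of $\mathcal N$ have bounded size, then the absence of a solution has a witness of bounded size.

We use Ramsey's theorem [16]: for all $b,c,d$ there is $n$ such that every $c$-colouring of the $b$-element subsets of a set of size at least $n$ has a *homogeneous* subset of size $d$, i.e. one whose $b$-element subsets all have the same colour.

For sets of integers, $X<Y$ means that every element of $X$ is smaller than every element of $Y$. Given instances $M_1,M_2,\dots$, we put $U(X)=\bigcup_{i\in X}M_i$.

**Lemma 2.** *Let $F$ be ladder-free. For every $m\ge1$ there is a number $a(m)$ with the following property. If $M_1,\dots,M_{a(m)}$ are consistent supersets of $B$, then there are nonempty index sets $X_1<\dots<X_m$ and a consistent $J$ with*

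$$B\subseteq J\subseteq U(X_1)\cap\dots\cap U(X_m).$$

**Proof.** Suppose $F$ has no ladder of length $\lambda$. We use induction on $m$, starting with $a(1)=1$.

For the step from $m$ to $m+1$, consider indices $i_0<\dots<i_\lambda$. The corresponding instances are not a ladder. So for some $s\in\{1,\dots,\lambda\}$ there is a consistent superset of $B$ inside

$$U(\{i_0,\dots,i_{s-1}\})\cap U(\{i_s,\dots,i_\lambda\}).$$

Colour $\{i_0,\dots,i_\lambda\}$ by such an $s$. Choose $a(m+1)$ large enough to guarantee a homogeneous set of size $\lambda(a(m)+1)$, and let $s$ be its colour.

Let $X$ consist of the first $s$ elements of this set. Let $Y_1<\dots<Y_{a(m)}$ be groups of $\lambda+1-s$ of its later elements. For each $j$ there is a consistent $J_j$ with $B\subseteq J_j\subseteq U(X)\cap U(Y_j)$.

Apply the induction hypothesis to $J_1,\dots,J_{a(m)}$. It gives nonempty sets $Z_1<\dots<Z_m$ and a consistent $J\supseteq B$ with $J\subseteq\bigcup_{j\in Z_t}J_j$ for all $t$. Then $J\subseteq U(X)$, and $J\subseteq U(\bigcup_{j\in Z_t}Y_j)$ for all $t$. These are the required $m+1$ index sets. ∎

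**Lemma 3.** *Let $F$ be tame and $r\ge1$. There is a number $h$ with the following property. If $(B,\mathcal N)$ has no solution and all members of $\mathcal N$ have at most $r$ facts, then there are $B'\subseteq B$ and $\mathcal N'\subseteq\mathcal N$ with $|B'|+|\mathcal N'|\le h$ such that $(B',\mathcal N')$ has no solution.*

**Proof.** Let $F$ be $k$-bounded. Take a minimal $\mathcal N'=\{D_1,\dots,D_n\}\subseteq\mathcal N$ such that $(B,\mathcal N')$ has no solution. We first bound $n$ in terms of $F$ and $r$. Suppose $n$ is large, and let $M_i$ be a solution of $(B,\mathcal N'\setminus\{D_i\})$. Put $a=a(k)$ and $b=rka+1$.

*Step 1: a forced disjunction for every $b$-element set $Y\subseteq\{1,\dots,n\}$.* Let $N(Y)$ be the set of facts in $D_1\cup\dots\cup D_n$ that are absent from $M_i$ for at least $ka$ indices $i\in Y$.

For each $j$, at least $rka$ of the instances $M_i$ with $i\in Y$ lack a fact of $D_j$. Hence $D_j$ meets $N(Y)$. It follows that $B\cup\neg N(Y)$ is unsatisfiable, whereas $B$ is satisfiable. By $k$-boundedness there is a list $p_1,\dots,p_k$ of facts from $N(Y)$, possibly with repetitions, such that

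$$\text{every consistent superset of $B$ contains one of } p_1,\dots,p_k.\tag{1}$$

*Step 2: ordering the absences.* We reorder the list and find $a$-element subsets $Y_1<\dots<Y_k$ of $Y$ with

$$p_t\notin U(Y_t)\qquad(t=1,\dots,k).\tag{2}$$

Take the shortest initial segment of $Y$ in which some entry of the list is absent $a$ times. Call that entry $p_1$, and let $Y_1$ consist of those $a$ indices. Discard the entry and the segment, and repeat. In each round every remaining entry loses at most $a$ absences. Each starts with at least $ka$, so all $k$ rounds succeed.

*Step 3: Ramsey's theorem.* Fix these choices for every $Y$. Colour $Y$ by the sets of positions, within $\{1,\dots,b\}$, that $Y_1,\dots,Y_k$ occupy in $Y$. The number of colours depends only on $F$ and $r$.

If $n$ is large enough, there is a homogeneous set $H$ of size $(a+1)b+a$. Choose $z_1<\dots<z_a$ in $H$ so that $b$ elements of $H$ lie before $z_1$, after $z_a$, and between any two consecutive $z_i$.

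Lemma 2, applied to $M_{z_1},\dots,M_{z_a}$, gives subsets $X_1<\dots<X_k$ of $\{z_1,\dots,z_a\}$ and a consistent $J\supseteq B$ with $J\subseteq U(X_t)$ for all $t$.

We now build a $b$-element set $Y\subseteq H$. Since $|X_t|\le a$, we can place the elements of $X_t$, in order, on positions that the colour of $H$ assigns to $Y_t$. We fill the other positions from the gaps around the $z_i$. For this $Y$ we have $X_t\subseteq Y_t$ for all $t$. By (2), $J$ contains none of the facts $p_1,\dots,p_k$ chosen for $Y$. This contradicts (1), so $n$ is bounded.

*Step 4: shrinking $B$.* There are at most $r^n$ sets $N$ obtained by choosing one fact from each $D_j$. For each of them, $B\cup\neg N$ contains an obstruction. Choose one, and let $B'$ collect the facts of $B$ in the chosen obstructions. Then $|B'|\le kr^n$. A solution of $(B',\mathcal N')$ would satisfy one of these obstructions, so there is none. ∎

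### 4.3 Adding denial constraints, mappings, and flags

One extension serves as a test for all the others. Let $F^\times$ be obtained from $F$ by adding, for all relation names $R$ and $P$ of its schema, a new name $X_{RP}$ and the denial constraint

$$X_{RP}(\bar x,\bar y)\land R(\bar x)\land P(\bar y)\rightarrow\mathbf{false}.$$

For facts $p=R(\bar c)$ and $q=P(\bar d)$, write $ex(p,q)=X_{RP}(\bar c,\bar d)$. This fact excludes the joint presence of $p$ and $q$.

**Theorem 2.** *For every set $F$ of universal constraints the following are equivalent:*

- (a) *$F$ is tame;*
- (b) *every simple extension of $F$ is bounded;*
- (c) *$F^\times$ is bounded;*
- (d) *every extension of $F$ is tame.*

**Proof.** The implications (b)⇒(c) and (d)⇒(a) are immediate. Let $\mathcal S$ be the schema of $F$.

**(a)⇒(b).** First let $F\cup E$ be a plain extension of width $r$, with new names $\mathcal S'$. Let $L$ be unsatisfiable w.r.t. $F\cup E$. We look for an unsatisfiable subset of bounded size, so we may assume that $L$ has no complementary pair.

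Let $K$ be the set of $\mathcal S'$-facts in $L$. Let $\Omega$ be the set of $\mathcal S$-facts over the constants of $L$ and $F\cup E$. Define $B$ and $\mathcal N$ as follows.

- $B$ consists of the $\mathcal S$-facts in $L$ and the rhs of every ground rule of a mapping in $E$ whose lhs lies in $K$.
- $\mathcal N$ contains $\{p\}$ for every $\mathcal S$-fact $p$ negated in $L$. For every ground rule of a denial constraint in $E$ whose lhs $D$ lies in $K\cup\Omega$, it also contains $D\cap\Omega$.

If $M$ were a solution of $(B,\mathcal N)$ w.r.t. $F$, then $(M\cap\Omega)\cup K$ would satisfy $F\cup E$ and $L$. So there is no solution, and Lemma 3 gives a pair $(B',\mathcal N')$ of total size at most $h$ with no solution.

Each member of $B'$ or $\mathcal N'$ was introduced on account of at most $r$ literals of $L$. Let $L'$ collect these literals. If an instance satisfied $F\cup E$ and $L'$, its $\mathcal S$-facts would form a solution of $(B',\mathcal N')$. Hence $L'$ is unsatisfiable, and $F\cup E$ is bounded.

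Now let $E$ also contain flags, and let $\Gamma$ be the finite set of their right-hand sides. For $\Gamma'\subseteq\Gamma$, obtain $E_{\Gamma'}$ from $E$ by dropping the flags with rhs in $\Gamma'$ and replacing the rhs of the other flags by **false**. On instances $J$ with $J\cap\Gamma=\Gamma'$, the sets $E$ and $E_{\Gamma'}$ are equivalent. The extensions $F\cup E_{\Gamma'}$ are plain, so they are all $k'$-bounded for some $k'$.

Let $L$ be unsatisfiable w.r.t. $F\cup E$. For each $\Gamma'$, choose an obstruction of $F\cup E_{\Gamma'}$ inside $L\cup\Gamma'\cup\neg(\Gamma\setminus\Gamma')$. The literals of $L$ occurring in these obstructions are jointly unsatisfiable w.r.t. $F\cup E$. There are at most $2^{|\Gamma|}k'$ of them.

**(c)⇒(a).** A set of $\mathcal S$-literals is satisfiable w.r.t. $F$ exactly when it is satisfiable w.r.t. $F^\times$. So $F$ is bounded. It remains to show that a ladder $M_0,\dots,M_n$ yields an obstruction of $F^\times$ with more than $n$ literals.

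Let $B$ be the intersection and $U$ the union of the $M_j$. For $1\le i\le n$ put

$$Left_i=U\setminus(M_i\cup\dots\cup M_n),\qquad Right_i=U\setminus(M_0\cup\dots\cup M_{i-1}).$$

Every consistent $J$ with $B\subseteq J\subseteq U$ meets $Left_i\cup Right_i$ for every $i$. Define sets of pairs

$$
\begin{aligned}
Z_0&=\{(p,p)\mid p\in Left_1\},\\
Z_i&=Right_i\times Left_{i+1}\qquad(0<i<n),\\
Z_n&=\{(p,p)\mid p\in Right_n\},
\end{aligned}
$$

and let

$$L=B\cup\neg(\Omega_F(U)\setminus U)\cup\{ex(p,q)\mid (p,q)\in Z_0\cup\dots\cup Z_n\}.$$

Suppose $L$ is satisfiable w.r.t. $F^\times$. By Proposition 1, some $F$-consistent $J$ with $B\subseteq J\subseteq U$ contains no pair from any $Z_i$. This $J$ misses $Left_1$, so it meets $Right_1$, so it misses $Left_2$, and so on. Finally it meets $Right_n$, which $Z_n$ forbids. Thus $L$ contains an obstruction $C$.

For each $j$, the set $C$ contains some $ex(p,q)$ with $p,q\in M_j$. Otherwise $M_j$ together with the $ex$-facts of $C$ would satisfy $F^\times$ and $C$. The instance $M_j$ misses $Left_i$ for $i\le j$ and $Right_i$ for $i>j$. Hence this pair $(p,q)$ lies in $Z_j$ and in no other $Z_i$. We obtain $n+1$ distinct members of $C$.

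**(a)⇒(d).** Let $F'$ be a simple extension of the tame set $F$. Then $(F')^\times$ is also a simple extension of $F$, so it is bounded by (a)⇒(b). By (c)⇒(a), $F'$ is tame. The claim follows by induction on the number of steps. ∎

### 4.4 Negative results

Let $G$ be any set of universal constraints, over a schema $\mathcal S$. We define a simple extension $G^*$. Add a unary name $T$ and, for each $R\in\mathcal S$, names $R^+$ and $R^-$ with two additional attributes. Put $t=T(0)$. For all $R\in\mathcal S$ and all new names $V,V'$ other than $T$, add the full TGDs

$$R(\bar x)\rightarrow t,\tag{3}$$

$$V(\bar x,u,v)\land V'(\bar y,u,v')\land v\ne v'\rightarrow t,\tag{4}$$

$$t\land R^+(\bar x,u,v)\rightarrow R(\bar x),\tag{5}$$

$$R^-(\bar x,u,v)\land R(\bar x)\rightarrow T(1).\tag{6}$$

Constraint (5) is a mapping, and the others are flags.

We call $R^+(\bar c,u,v)$ a *request* for the literal $R(\bar c)$, and $R^-(\bar c,u,v)$ a request for $\neg R(\bar c)$. Both have the label $(u,v)$. A set $K$ of requests is *compatible* if its labels are. Let $lit(K)$ be the set of requested literals, and put

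$$I_K=K\cup\Omega_G(lit(K))\cup\{t\}.$$

**Lemma 4.** *For a finite set $K$ of requests the following are equivalent:*

1. *some subset repair of $I_K$ w.r.t. $G^*$ omits $t$;*
2. *some repair of $I_K$ w.r.t. $G^*$ omits $t$;*
3. *for some compatible $K'\subseteq K$, the set $lit(K')$ is unsatisfiable w.r.t. $G$.*

**Proof.** The first statement implies the second by Proposition 2(2).

Suppose a repair $J$ omits $t$. By (3) it has no $\mathcal S$-facts, and by (4) its requests are compatible. So $K'=J\cap I_K$ is a compatible set of requests. It is consistent, and hence $J=K'$ by minimality. If $lit(K')$ were satisfiable, it would hold in a $G$-consistent $M\subseteq\Omega_G(lit(K))$. Then $K'\cup M\cup\{t\}$ would be a larger consistent subset of $I_K$. So the third statement holds.

Finally, let $K'$ be as in the third statement. It is consistent, so it lies in a subset repair $J$, and $T(1)\notin J$. If $t\in J$, then by (5) and (6) the $\mathcal S$-facts of $J$ satisfy $G$ and $lit(K')$. This is impossible, so $t\notin J$. ∎

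**Lemma 5.** *Let $G$ be unbounded. Then $\mathcal D_{G^*,t}$ and $\mathcal D^\subseteq_{G^*,t}$ are coNP-hard under polynomial-time many-one reductions with polynomial advice. If either problem is in PTIME, then NP = coNP.*

**Proof.** Let $\psi$ be a 3CNF of length $n$; we may assume that $n$ is at least the width of $G$. The advice is an obstruction $C=\{\ell_1,\dots,\ell_N\}$ over $A_n$ with $n<N\le 2n$, which exists by Lemma 1.

Repeat clauses so that $\psi$ has clauses $c_1,\dots,c_N$. Let $K$ contain, for each $i$ and each label of $c_i$, the request for $\ell_i$ with that label. By minimality of $C$, a set $K'\subseteq K$ has unsatisfiable $lit(K')$ exactly when it requests every $\ell_i$. A compatible set of this kind exists exactly when $\psi$ is satisfiable. By Lemma 4, under either notion of repair, $t$ is a consistent answer in $I_K$ if and only if $\psi$ is unsatisfiable.

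Now suppose that one of the two problems is in PTIME. Given any set $L$ of literals, request each of them with the label $(0,0)$. Lemma 4 then decides in polynomial time whether $L$ is satisfiable w.r.t. $G$. With $|L|+1$ such tests we decide whether $L$ is an obstruction.

A nondeterministic machine can therefore guess $C$, verify it, construct $I_K$, and accept if $t$ is a consistent answer. It accepts exactly the unsatisfiable 3CNFs, so NP = coNP. ∎

We can now state the first main result.

**Theorem 3 (Dichotomy).** *Let $F$ be any set of universal constraints. The following holds both for repairs and for subset repairs.*

1. *If $F$ is tame, then consistent query answering is first-order rewritable for every extension of $F$ and every ground query.*
2. *If $F$ is not tame, then consistent query answering for the extension $(F^\times)^*$ and the atomic query $t$ is coNP-hard under reductions with polynomial advice. It is not in PTIME unless NP = coNP.*

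**Proof.** If $F$ is tame, its extensions are bounded by Theorem 2, and Theorem 1 applies. Otherwise $F^\times$ is unbounded by Theorem 2, and Lemma 5 applies. ∎

By Theorem 2, the tame sets are themselves closed under extension. Consequently:

**Corollary 1.** *Assume NP ≠ coNP. Among the classes of sets of universal constraints that are closed under extension and have consistent query answering in PTIME for all ground queries, there is a largest one. It is the class of tame sets. In every such class, all ground queries are first-order rewritable.*

Theorem 2(c) and Lemma 1 also show that the tame sets are recursively enumerable.

The construction answers the question at the end of Section 5 of [18] as well.

**Corollary 2.** *There are a set consisting only of full TGDs and a ground atomic query for which consistent query answering is coNP-complete.*

**Proof.** Take $F_3^*$ and $t$. The obstructions of Example 2 are explicit, so the reduction of Lemma 5 needs no advice. Membership in coNP holds because repair checking for full TGDs and denial constraints is in PTIME [18]. ∎

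## 5 Indexed constraints

A rule is often imposed separately on each department, customer, or date. The *indexed version* $F^\sharp$ of $F$ gives every relation a new first attribute, of rational type. In each constraint, one new variable is placed in that position of all relational atoms.

The *slice* of an instance $J$ at index $z$ is $J_z=\{R(\bar c)\mid R(z,\bar c)\in J\}$. Thus $J$ satisfies $F^\sharp$ exactly when every slice satisfies $F$.

Indexing sharpens the picture in two ways. It lets a repair find a long obstruction by itself, so that no advice is needed. It also turns one disjunction into arbitrarily many independent ones. In this section we consider only symmetric-difference repairs and ordinary polynomial-time many-one reductions. We keep the notation $t=T(0)$, with $T$ a new name.

### 5.1 Unbounded Horn constraints

**Lemma 6.** *Let $F$ be Horn and unbounded, and let $n\ge2$. Then $F$ has an obstruction over $A_{wn}$ that has more than $n$ literals and contains a negated fact.*

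**Proof.** Lemma 1 gives an obstruction $C$ over $A_{wn}$ with $|C|>wn$. Suppose that $C$ consists of facts only. Let $U$ be the union of the sets $cl(B)$ for $B\subsetneq C$. It includes $C$, so it violates a ground rule. Let the lhs of that rule be $\{p_1,\dots,p_s\}$, where $s\le w$.

For each $i$ choose a minimal $B_i\subsetneq C$ with $p_i\in cl(B_i)$. If $B_1\cup\dots\cup B_s$ were a proper subset of $C$, its closure would contain the lhs and hence a fact of the rhs. That fact would be in $U$, which is impossible. So the $B_i$ cover $C$, and $|B_i|>n$ for some $i$. By minimality, $B_i\cup\{\neg p_i\}$ is an obstruction. ∎

**Lemma 7.** *If $F$ is Horn and unbounded, then $\mathcal D_{F',t}$ is coNP-hard for some plain extension $F'$ of $F^\sharp$.*

**Proof.** Requests now have the form $R^\pm(\bar c,i,j,u,v)$, where $i$ is a *slot*, $j$ is the *next slot*, and $(u,v)$ is the label. Below, $R$ ranges over the names of $F$, and $V,V'$ range over the request relations. The extension $F'$ adds

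$$V(\bar x,i,j,u,v)\land V'(\bar y,i',j',u,v')\land v\neq v'\rightarrow\mathbf{false},\tag{7}$$

$$R^+(\bar x,i,j,u,v)\rightarrow R(0,\bar x),\tag{8}$$

$$t\land R^-(\bar x,i,j,u,v)\land R(0,\bar x)\rightarrow\mathbf{false},\tag{9}$$

$$R^+(\bar x,i,j,u,v)\land V(\bar y,i',j',u',v')\land i\ne j'\rightarrow R(j',\bar x),\tag{10}$$

$$R^-(\bar x,i,j,u,v)\land V(\bar y,i',j',u',v')\land i\ne j'\land R(j',\bar x)\rightarrow\mathbf{false}.\tag{11}$$

By (8) and (9), if $t$ is present, then slice $0$ satisfies all requested literals. By (10) and (11), if some request names $j'$ as its next slot, then slice $j'$ satisfies all literals requested in slots other than $j'$.

Let $\psi$ be a 3CNF with clauses $c_1,\dots,c_n$, where $n\ge2$. The instance $I$ consists of $t$ and all requests that have:

- a slot $i\in\{1,\dots,n\}$, with the cyclic successor of $i$ as next slot;
- an arbitrary literal over the schema of $F$ and the pool $A_{wn}$;
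- a label from $c_i$.

It has polynomial size. We claim that $\psi$ is satisfiable if and only if some repair of $I$ omits $t$.

For the *only if* part, choose compatible labels, one from each clause. Take the obstruction $C$ of Lemma 6 and partition it into nonempty sets $C_1,\dots,C_n$. Let $K\subseteq I$ request the literals of $C_i$ in slot $i$, with the label chosen from $c_i$.

The facts of $C$ form a proper subset of $C$, so they lie in an $F$-consistent instance $M_0$. For $1\le j\le n$, let $M_j$ be an $F$-consistent instance satisfying $C\setminus C_j$. The instance made of $K$ and the slices $M_0,\dots,M_n$ satisfies $F'$. By Proposition 2(1), some repair contains $K$. This repair omits $t$, since otherwise its slice $0$ would satisfy $C$.

For the *if* part, let $J$ be a repair without $t$. Deleting a request preserves consistency, so all requests of $J$ come from $I$. Let $L$ be the set of literals they request, and let $B$ be the set of facts in $L$.

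By (8), $J_0\supseteq cl(B)$. Replacing $J_0$ by $cl(B)$ preserves consistency, and all slices of $I$ are empty. Hence $J_0=cl(B)$ by minimality. Also by minimality, $J\cup\{t\}$ is inconsistent, so it violates (9). Thus $cl(B)$ contains a fact negated in $L$, and $L$ is unsatisfiable w.r.t. $F$.

In particular, some slot is occupied by a request of $J$. Suppose slot $i$ is occupied, and let $j$ be its successor. The slice $J_j$ satisfies $F$ and all literals requested outside slot $j$. Since $L$ is unsatisfiable, slot $j$ is occupied too. So all slots are occupied. By (7) their labels are compatible, and $\psi$ is satisfiable. ∎

### 5.2 Constraints that are not Horn

**Lemma 8.** *If $F$ is not Horn, then $F^\sharp$ has an extension $F'$, by denial constraints only, for which $\mathcal D_{F',t}$ is $\Pi_2^p$-hard and repair checking is coNP-hard.*

**Proof.** Choose consistent $M,M'$ such that $M\cap M'$ is inconsistent and $|M\mathbin\triangle M'|$ is as small as possible. Fix a ground rule violated by $M\cap M'$. Let $H$ and $H'$ be the sets of facts of its rhs that lie in $M$ and in $M'$ respectively.

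Call an instance *low* if it meets $H$ and *high* if it meets $H'$. Then $M$ is low and not high, while $M'$ is high and not low. Moreover,

$$\text{every consistent } X\le_{M'}M \text{ is high or equals } M.\tag{12}$$

Indeed, $X\supseteq M\cap M'$. If $X$ is not high, then $X\cap M'$ violates the rule, and minimality gives $X=M$.

Write $low(z)$ and $high(z)$ for the conditions that slice $z$ is low and high respectively. Each is a finite disjunction of atoms, so each formula below abbreviates finitely many denial constraints. With new names $Var$ and $Cl$, the extension $F'$ adds

$$t\land low(0)\rightarrow\mathbf{false},\tag{13}$$

$$low(0)\land high(z)\rightarrow\mathbf{false},\tag{14}$$

$$high(0)\land Var(z,z')\land low(z)\land low(z')\rightarrow\mathbf{false},\tag{15}$$

$$Cl(z_1,z_2,z_3,u,v)\land high(z_1)\land high(z_2)\land high(z_3)\rightarrow\mathbf{false},\tag{16}$$

together with the FD stating that the fourth attribute of $Cl$ determines the fifth.

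We reduce from the validity of $\forall^*\exists^*$ quantified Boolean formulas $\Psi$ with a 3CNF matrix $\psi$, which is $\Pi_2^p$-complete [15]. Give the label $(u,v)$ the index $2u+v$. A high slice will mark its label as false. The instance $I$ consists of:

- the fact $t$, and $Var(2u,2u+1)$ for every variable $x_u$;
- $Cl(z_1,z_2,z_3,0,0)$ for every clause whose labels have indices $z_1,z_2,z_3$;
- the *unit facts* $Cl(z,z,z,u,v)$ with $z=2u+v$, for every universal variable $x_u$ and $v\in\{0,1\}$;
- the slice $M'$ at index $0$ and at the index of every label $(u,v)$ of a variable of $\Psi$.

Suppose that $\Psi$ is not valid. Take an assignment $\sigma$ of the universal variables that has no extension satisfying $\psi$. Obtain $J^\sigma$ from $I$ by deleting $t$, deleting the unit facts that disagree with $\sigma$, and replacing each of the slices $M'$ by $M$. This instance is consistent. We show that it is a repair.

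Let $J\le_I J^\sigma$ be consistent. By the FD, $J$ has the same $Var$- and $Cl$-facts as $J^\sigma$. Property (12) applies to each of its slices at the indices used in $I$.

Assume that slice $0$ of $J$ is high. By (15) and (12), every variable has a label whose slice is high. Choose an assignment that makes one such label false for each variable. Then every false label has a high slice. By (16), this assignment extends $\sigma$ and satisfies $\psi$, a contradiction.

So slice $0$ equals $M$ and is low. By (13), $t\notin J$. By (14) and (12), the slices at the indices of labels equal $M$ as well. Thus $J=J^\sigma$, and $J^\sigma$ is a repair omitting $t$.

Now suppose that $\Psi$ is valid and that some repair $J$ omits $t$. The new names occur only in denial constraints, so all facts of $J$ over these names come from $I$. Since $J\cup\{t\}$ is inconsistent, slice $0$ is low. By (14), no slice is high.

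The unit facts of $J$ agree with some assignment of the universal variables. Extend it to an assignment satisfying $\psi$. Obtain $J'$ from $J$ by adding $t$ and by replacing slice $0$ and the slices of all false labels with $M'$. Then $J'<_IJ$, and $J'$ satisfies $F^\sharp$ and the FD. It also satisfies the remaining constraints:

- (13) and (14) hold because slice $0$ is not low.
- (15) holds because one slice of every variable is $M'$.
- (16) holds because every $Cl$-fact mentions a true label, whose slice is unchanged and not high.

This contradicts the minimality of $J$. Hence $t$ is a consistent answer exactly when $\Psi$ is valid.

Finally, if there are no universal variables and $\sigma$ is empty, the argument shows that $J^\sigma$ is a repair of $I$ exactly when $\psi$ is unsatisfiable. So repair checking is coNP-hard. ∎

### 5.3 The trichotomy

**Theorem 4 (Trichotomy).** *For every set $F$ of universal constraints, exactly one of the following cases applies. Queries are ground, and repairs are symmetric-difference repairs.*

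1. *$F$ is Horn and bounded. For every extension of $F^\sharp$, repair checking is in PTIME and consistent query answering is first-order rewritable.*
2. *$F$ is Horn and unbounded. For every extension of $F^\sharp$, repair checking is in PTIME and consistent query answering is in coNP. The latter is coNP-complete for some plain extension and an atomic query.*
3. *$F$ is not Horn. For every extension of $F^\sharp$, repair checking is in coNP and consistent query answering is in $\Pi_2^p$. For some extension by denial constraints and an atomic query, they are coNP-complete and $\Pi_2^p$-complete respectively.*

**Proof.** By Proposition 2(3), repair checking consists of a consistency test and polynomially many unsatisfiability tests. By Proposition 1 it is in coNP.

If $F$ is Horn, Proposition 3 shows that $F^\sharp$ and all its extensions are equivalent to sets of full TGDs and denial constraints. Each test is then an instance of propositional Horn satisfiability, and repair checking is in PTIME.

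Guessing a repair that falsifies the query gives the coNP and $\Pi_2^p$ upper bounds for consistent query answering, as in [18].

In the first case, a set of literals is satisfiable w.r.t. $F^\sharp$ exactly when its part in each slice is satisfiable w.r.t. $F$. So $F^\sharp$ is bounded. Being Horn, it is tame, and Theorem 3 applies. The lower bounds are Lemmas 7 and 8. ∎

Applying these bounds to the members of a class gives the following.

**Corollary 3.** *Let a class of sets of universal constraints be closed under indexing and plain extension. Consistent answering of ground queries for this class is first-order rewritable if all members are Horn and bounded. It is coNP-complete if all members are Horn and some member is unbounded. Otherwise it is $\Pi_2^p$-complete.*

As usual in data complexity, completeness for a class means that all its problems obey the upper bound and that one of them is hard.

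## 6 Related work

The starting point of this paper is the work of Staworko and Chomicki [18], which extends that of Chomicki and Marcinkowski [7]. The three complexity levels of Theorem 4 appear there for syntactic classes of constraints. We also borrow two devices from their reductions: a TGD with a ground rhs used in place of an FD, and a distinguished fact that switches a propositional formula on and off. What we add is that the lower bounds can be derived from *every* set that fails the relevant semantic condition.

Bienvenu and Bourgaux [5] defined conflicts as minimal sets of literals that force a violation. Apart from complementary pairs, these are our obstructions. They characterized repairs through conflicts, observed that bounded conflicts give the complexity bounds of denial constraints, and showed that boundedness is undecidable. Theorem 1 is close to their observation. To our knowledge, the ladder condition, Theorem 2, and the converse results in Theorems 3 and 4 are new.

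Ten Cate, Fontaine, and Kolaitis [6] and Arming, Pichler, and Sallinger [4] chart the complexity of many syntactic classes. In particular, [6] proves coNP-hardness for full TGDs with a conjunctive query. Corollary 2 concerns a ground atomic query, the form asked for in [18].

Classifications of individual queries are known for self-join-free conjunctive queries under primary keys [11], and for first-order rewritability under primary and unary foreign keys [9]. Fontaine [8] and Lutz and Wolter [12] showed that classifying individual pairs of constraints and unions of conjunctive queries subsumes the classification of constraint satisfaction problems. We instead fix the constraints and quantify over their contexts. This resembles the approach of Lutz and Wolter [13] to ontologies, where one quantifies over queries and a forced disjunction leads to hardness. In our setting a forced disjunction need not do so, as $F_1$ shows.

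For sets of full TGDs, boundedness corresponds to uniform boundedness of Datalog programs. Ajtai and Gurevich [2] related Datalog boundedness to first-order definability. Sagiv [17] characterized the bounded sets of typed full TGDs as those equivalent to a single JD.

The word *ladder* is borrowed from the order property of model theory [10], although our condition is different. Lemma 1 adapts the usual completeness argument for resolution. The guess-and-verify step of Lemma 5 follows the nondeterministic reductions of Adleman and Manders [1].

## 7 Conclusions and future work

Assuming NP ≠ coNP, a set of universal constraints keeps ground consistent query answering tractable under all extensions exactly when it is bounded and ladder-free. In that case a first-order query computes the consistent answers. For indexed constraints we obtained an unconditional classification into three cases. Table 1 summarizes the results.

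| $F$ | Consistent answers, extensions of $F$ | Consistent answers, extensions of $F^\sharp$ | Repair checking, extensions of $F^\sharp$ |
|---|---|---|---|
| Horn, bounded | first-order | first-order | PTIME |
| Horn, unbounded | not in PTIME unless NP = coNP | coNP-complete | PTIME |
| not Horn, tame | first-order | $\Pi_2^p$-complete | coNP-complete |
| not Horn, not tame | not in PTIME unless NP = coNP | $\Pi_2^p$-complete | coNP-complete |

*Table 1. Worst-case data complexity over extensions and ground queries. The results for extensions of $F$ also hold for subset repairs.*

Several questions remain. We do not know whether the assumption in Theorem 3 can be weakened to P ≠ NP, or whether flags are needed there for symmetric-difference repairs. Without indexing, we have not classified the intractable sets further. Finally, the bounds obtained from Ramsey's theorem are very large. Practical use would call for decidable families of tame sets with small rewritings.

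## A Omitted proofs

**Proof of Proposition 3.** Full TGDs and denial constraints are preserved under intersection.

Conversely, let $F$ be Horn, and consider a ground rule with lhs $B$. If $B$ is unsatisfiable, then $F$ implies the stronger rule $B\rightarrow\mathbf{false}$. Otherwise $cl(B)$ contains a fact $p$ of the rhs, and $F$ implies the stronger rule $B\rightarrow p$.

By invariance, the same choice of rhs atom, or of **false**, works for all substitutions that satisfy the same comparisons among their values and the constants of $F$. Split each constraint into these finitely many cases using built-in conditions, and strengthen each case as described. The result is equivalent to $F$. ∎

**Proof of Proposition 4.** The set is Horn, so it suffices to show that it is bounded. A set $L$ of literals is unsatisfiable exactly when the closure of its facts under the TGDs contains a fact negated in $L$ or the lhs of a ground denial rule. It is therefore enough to bound the depth of derivations in this closure.

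Order the relation names so that, in each TGD other than the JDs, the name in the rhs comes after all names in the lhs. Process the names in this order. For each name $R$, apply once, in parallel, the acyclic TGDs with rhs over $R$, and then apply the JD on $R$ once. One round of the JD suffices, because the join of the projections has the same projections.

Every fact of the closure thus has a derivation of depth at most $2|\mathcal S|$, where $\mathcal S$ is the schema. It depends on at most $w^{2|\mathcal S|}$ facts of $L$. ∎

**Proof of Proposition 5.** Take the schema $R(A,B,C,U,V)$, the JDs $\Join[ABUV,AC]$ and $\Join[ABUV,BC]$, and the FD $U\rightarrow V$. If two tuples agree on $A$ or on $B$, the JDs require a copy of the first with the $C$-value of the second. They never create a new combination of $ABUV$-values.

Let $\psi$ be a 3CNF with clauses $c_1,\dots,c_n$. For $0\le i\le n+1$ put $e_i=(\lceil i/2\rceil,\lfloor i/2\rfloor)$. Two distinct pairs $e_i,e_j$ agree in a coordinate exactly when $|i-j|=1$. Let

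$$I=\{R(e_0,1,0,0),\ R(e_{n+1},0,0,0)\}\cup\{R(e_i,0,u,v)\mid 1\le i\le n,\ (u,v)\in c_i\}.$$

Rename the $A$- and $B$-values injectively so that $e_{n+1}$ does not depend on $n$. Then $f=R(e_{n+1},1,0,0)$ is a fixed fact.

Consider the closure of a set $K\subseteq I$ under the JDs. It satisfies the FD exactly when the labels in $K$ are compatible. It contains $f$ exactly when $K$ has a tuple at every $e_i$, since the $C$-value $1$ must travel from $e_0$ to $e_{n+1}$. In particular, the two JDs form an unbounded set, so they are not equivalent to a single JD.

By minimality, every repair $J$ is the closure of $J\cap I$. Conversely, if the closure of $K$ is consistent, then by Proposition 2(1) some repair contains $K$ and hence its closure. Thus some repair contains $f$ exactly when $\psi$ is satisfiable, and $\mathcal D_{F,\neg f}$ is coNP-hard. It is in coNP because repair checking for full TGDs and denial constraints is in PTIME [18]. ∎
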